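# Sharp Coefficient Tolerances for the Solvability and Order-Optimal Preconditioning of Gauss–Legendre Runge–Kutta–Nyström Stage Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We extend the analysis of Clines, Howle, and Long (2022, arXiv:2206.08991) to hyperbolic problems $u_{tt}=-\mathcal K(t)u+g$ whose operator changes between stages, as it does for time-dependent coefficients and in Newton's method. The timestepper is the $s$-stage Gauss–Legendre Runge–Kutta–Nyström method obtained by indirect collocation. Suppose that the symmetric stiffness matrices of the stages lie between $(1-\delta)F$ and $(1+\delta)F$ for a common $F\ge0$. Let $\delta_s$ be the supremum of the $\delta<1$ for which this guarantees unique solvability, for every timestep and in every dimension. We prove that $\delta_s=1$ exactly when $s\le2$, and that $\delta_s\sim(2/\pi)(\log s)/s$ as $s\to\infty$. Below this threshold the weakly positive definite block preconditioners remain order optimal. The order $(\log s)/s$ is sharp even when the stage matrices are scalar multiples of one matrix. For large $s$, a smooth scalar modulation whose relative rate of change is $O(s^{-1/3})$ per step can also make the stage equations singular.

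## 1. Introduction

Fully implicit Runge–Kutta methods combine high order with unconditional stability, at the cost of a linear system that couples all stages. Mardal *et al.* [13] showed that for parabolic problems this system is an isomorphism, with bounds independent of the timestep $h_t$ and the mesh size $h$, and deduced order optimality of block preconditioners. Clines *et al.* [1] carried the analysis over to implicit Runge–Kutta–Nyström (IRKN) methods and to the LD and DU preconditioners of Rana *et al.* [17]. A triangular factorization had also been used for IRKN methods in [8]. The preconditioners of [1] are now available in general finite element software [11], and spectra of related preconditioners for linear wave equations are analyzed in [16].

The argument of [1] treats parabolic and hyperbolic equations in the same way, and it uses the same spatial operator at every stage. That paper names the sign of the coefficients as an obstacle to nonlinear problems. In this paper we keep the signs and ask how much the coefficients may differ between stages.

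For parabolic problems and Gauss methods they may differ arbitrarily, by the classical theory of diagonally stable Butcher matrices [3, 9], [7, §IV.14]. Preconditioning of first-order systems with stage-dependent Jacobians is studied in [19]. For hyperbolic problems, solvability is known for quasilinear equations when the method is fixed and the step is small enough [12]; see [4] for related Galerkin schemes and semilinear equations. We know of no earlier determination of the admissible variation, or of its dependence on the number of stages.

We consider
$$u_{tt}=-\mathcal K(t)u+g,\qquad \mathcal K(t)u=-\nabla\cdot(\alpha(\mathbf r,t)\nabla u)+\beta(\mathbf r,t)u,\qquad \alpha>0,\ \beta\ge0,$$
with homogeneous Dirichlet or Neumann conditions. We find that the admissible relative variation has order $(\log s)/s$. For general symmetric stiffness matrices we also find the leading constant, $2/\pi$.

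The following picture motivates the proofs. Variation of relative size $\delta$ can amplify a wave by about $e^{\pi\delta s/2}$ during one step. This is parametric resonance, familiar for the continuous equation [2]. The Gauss method also returns a fraction of about $1/s$ of that wave from the last stages to the first, through the grid-scale oscillation that causes aliasing instabilities in spatial collocation [6]. The stage equations can become singular once the product of these factors reaches one.

Section 2 sets up the discretization. Section 3 states the theorems and reduces them to a diagonal scaling problem. Singular examples are constructed in section 4, and conclusions are drawn in section 5. The longer estimates are in the appendices.

## 2. Time and space discretization

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\mathrm i$ for the imaginary unit. Unless stated otherwise, $c$ and $C$ are positive constants independent of $s$.

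### 2.1. The stage equations

Let $L$ be the Legendre polynomial of degree $s$, with zeros $x_1<\dots<x_s$ and Gauss weights $w_j=2/((1-x_j^2)L'(x_j)^2)$. Put $\nu=s+\frac12$. If $\hat A$ is the Gauss Butcher matrix, the IRKN method has matrix $A=\hat A^2$. On the step $[0,h_t]$ its stage times are $t_j=h_t(1+x_j)/2$.

Let $M$ be the mass matrix and $F_j$ the stiffness matrix of $\mathcal K(t_j)$. The matrix of the stage equations is
$$\mathcal A_h=I\otimes M+h_t^2\operatorname{diag}(F_1,\dots,F_s)(A\otimes I).$$
Symmetric matrices $F_1,\dots,F_s$ have *spread at most* $\delta\in[0,1)$ if there is a symmetric $F\ge0$ with
$$(1-\delta)F\le F_j\le(1+\delta)F\qquad\text{for all }j.\tag{2.1}$$

The *tolerance* $\delta_s$ is the supremum of the $\delta$ for which (2.1) makes $\mathcal A_h$ invertible in every dimension, for all $M>0$ and $h_t>0$. The *scalar tolerance* $\delta_s^{\rm sc}$ is defined in the same way, with $F_j=a_jF$ for numbers $a_j$.

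Condition (2.1) holds on every mesh if $\alpha(\cdot,t_j)$ and $\beta(\cdot,t_j)$ are within factors $1\pm\delta$ of fixed functions. The scalar case arises from $\mathcal K(t)=a(t)\mathcal K$. The corresponding threshold for our class of differential equations therefore lies between $\delta_s$ and $\delta_s^{\rm sc}$.

### 2.2. Two forms of the Butcher matrix

Let $u$ be a polynomial of degree at most $s$ with $u(-1)=0$. The matrix $Z=(2\hat A)^{-1}$ maps the nodal values of $u$ to those of $u'$. Define
$$\gamma_j=(1+x_j)L'(x_j),\qquad \rho_j=\gamma_j\sqrt{w_j/2}.$$
Then $\rho_j^2=(1+x_j)/(1-x_j)$, and the $\rho_j$ alternate in sign. Let $\gamma$ and $\rho$ also denote the associated diagonal matrices. Differentiating the cardinal polynomials gives $Z=\gamma S\gamma^{-1}$, where
$$S_{ij}=\frac1{x_i-x_j}\quad(i\ne j),\qquad S_{jj}=\frac1{1-x_j^2}.$$

The matrix $B=\rho S\rho^{-1}$ represents differentiation on the vectors $(\sqrt{w_j}\,u(x_j))_j$. Gauss quadrature integrates $uu'$ exactly, so
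$$S+S^T\ge2I,\qquad B^{-1}+B^{-T}=bb^T,\qquad b=(\sqrt{w_j})_j.\tag{2.2}$$
Since $1-x_j^2\ge cs^{-2}$, it follows that $\|(B+\lambda)^{-1}\|\le Cs^2$ for $\operatorname{Re}\lambda\ge0$.

Multiply $\mathcal A_h$ on the right by $A^{-1}\otimes I$, change basis so that $M=I$, and absorb $h_t^2/4$ into the $F_j$. After a diagonal similarity in the stage index, $\mathcal A_h$ becomes a constant multiple of
$$\mathcal B=B^2\otimes I+\operatorname{diag}(F_1,\dots,F_s).$$
We may use $S$ in place of $B$ here. Our analysis concerns the matrices
$$T(\omega)=\omega^2(B^2+\omega^2)^{-1},\qquad \omega\ge0.$$

## 3. Analysis of the stage equations and preconditioner

**Theorem 3.1.** *The tolerances satisfy the following.*

1. *$\delta_1=\delta_2=1$, and $0<\delta_s\le\delta_s^{\rm sc}<1$ for $s\ge3$.*
2. *$\displaystyle\delta_s=\Big(\frac2\pi+o(1)\Big)\frac{\log s}{s}$ as $s\to\infty$.*
3. *$\delta_s^{\rm sc}\le C(\log s)/s$ for $s\ge2$.*

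Below the tolerance, the preconditioning theory of [1] survives. We use the norm $\|u\|_V^2=u^TMu+h_t^2u^TFu$ at each stage and write $\mathbf V=V^s$. As in [1], a real matrix is *weakly positive definite* if it has no eigenvalue in $(-\infty,0]$.

**Theorem 3.2.** *Assume (2.1) with $\delta<\delta_s$. Then $\mathcal A_h:\mathbf V\to\mathbf V^*$ and its inverse are bounded by constants that depend only on $s$ and $\delta$. If $P$ is weakly positive definite and*
$$\mathcal P_h=I\otimes M+h_t^2P\otimes F,$$
*then the condition number of $\mathcal P_h^{-1}\mathcal A_h$ on $\mathbf V$ is bounded in terms of $s$, $\delta$, and $P$ alone.*

This covers the LD and DU preconditioners whenever their pivots are positive. It also applies to $M\ddot u=-g(t,u)$ when $g$ is $C^1$ in $u$ and all its Jacobians are symmetric and lie between $(1\pm\delta)F$, with $\delta<\delta_s$. The Newton matrices then have uniformly bounded inverses. By Hadamard's global inverse function theorem, the nonlinear stage equations have exactly one solution for every $h_t$.

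Singular systems do not require coefficients that change rapidly.

**Theorem 3.3.** *For all sufficiently large $s$ and every $h_t>0$, there are a number $\omega=s+O(s^{1/3})$ and a smooth function $a$ on $[0,h_t]$ such that*
$$|a-1|\le Cs^{-2/3},\qquad h_t|a'|\le Cs^{-1/3},$$
*and $\mathcal A_h$ with $F_j=a(t_j)F$ is singular whenever $(2\omega/h_t)^2$ is an eigenvalue of $M^{-1}F$.*

On any mesh, the eigenvalue condition can be arranged by multiplying $\mathcal K$ by a constant. Thus no restriction $h_t\sup|a'/a|\le c$, with $c$ independent of $s$, guarantees solvability.

The next lemma is a finite-dimensional version of a result in robust control, the exactness of diagonal scalings for structured uncertainty [14, 18].

**Lemma 3.4.** *Let*
$$\tau_s=\inf_D\ \sup_{\omega\ge0}\|DT(\omega)D^{-1}\|,$$
*where $D$ ranges over positive diagonal matrices. Then $\delta_s=1/\tau_s$.*

*Proof.* The function $T$ is continuous and tends to $I$, so $1\le\tau_s<\infty$. Under (2.1), write $F_j=F^{1/2}(I+E_j)F^{1/2}$ with $E_j$ symmetric and $\|E_j\|\le\delta$. Put
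$$E=\operatorname{diag}(E_j),\qquad \mathcal B_0=B^2\otimes I+I\otimes F,\qquad \mathcal T=F^{1/2}\mathcal B_0^{-1}F^{1/2}.$$
Diagonalizing $F$ shows that $\mathcal T$ is the direct sum of the $T(\omega)$ over the eigenvalues $\omega^2$ of $F$. If $\mathcal BU=g$ and $W=F^{1/2}U$, then
$$W+\mathcal TEW=F^{1/2}\mathcal B_0^{-1}g,\qquad U=\mathcal B_0^{-1}(g-F^{1/2}EW).\tag{3.1}$$
Every $D\otimes I$ commutes with $E$. If $\delta\tau_s<1$, then $\mathcal TE$ is a strict contraction in a scaled norm, and $\mathcal B$ is invertible.

Conversely, let $0<\delta<\delta_s$. Consider the convex cone generated by the vectors
$$\big(\delta^2(T(\omega)f)_j^2-f_j^2\big)_{j=1}^s,\qquad \omega>0,\ f\in\mathbb R^s.$$
Suppose that it contains a strictly positive vector, obtained by summing over pairs $(\omega_m,f^m)$. Take $F=\operatorname{diag}(\omega_m^2)$, and set $f_j=(f_j^m)_m$ and $W_j=((T(\omega_m)f^m)_j)_m$. Then $|f_j|<\delta|W_j|$. Hence there is a multiple $E_j$ of a reflection with $\|E_j\|\le\delta$ and $E_jW_j=-f_j$. This gives $W+\mathcal TEW=0$ and a singular $\mathcal B$, which is a contradiction.

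By separation there is therefore a nonzero $d\ge0$ with
$$\delta^2\sum_jd_j(T(\omega)f)_j^2\le\sum_jd_jf_j^2\qquad\text{for all }\omega,f.$$
The coordinates with $d_j=0$ span a subspace invariant under $T(\omega)$, hence under $B^2$. It is also invariant under $B$, which is a polynomial in $B^2$ because its spectrum lies in the open right half-plane. No entry of $B$ vanishes, so this subspace is zero. Taking $D=\operatorname{diag}(\sqrt{d_j})$ gives $\delta\tau_s\le1$. ∎

*Proof of Theorem 3.2.* The quantity $(1+\omega^2)\|(B^2+\omega^2)^{-1}\|$ is bounded in $\omega$. So $\mathcal B_0^{-1}:\mathbf V^*\to\mathbf V$ is bounded in terms of $s$. Since $\delta\tau_s<1$, (3.1) bounds $\mathcal B^{-1}$ in terms of $s$ and $\delta$. The bound on $\mathcal A_h$ follows from $F_j\le2F$. Finally, $(I+zP)/(1+z)$ and its inverse are bounded for $0\le z\le\infty$, which gives the bounds on $\mathcal P_h$ as in [1, 13]. ∎

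*Proof of Theorem 3.1(1).* For $s=1$ we have $S^2=1$. For $s=2$ we have $S=\frac32I+H$, with $H$ skew and $H^2=-\frac34I$, so $S^2=\frac32I+3H$. In both cases $S^2\otimes I+\operatorname{diag}(F_j)$ has positive definite symmetric part.

Now let $s\ge3$ and $1<i<s$. The two neighbors of $x_i$ give
$$(S^2)_{ii}=\frac1{(1-x_i^2)^2}-\sum_{j\ne i}\frac1{(x_i-x_j)^2}
<\frac1{(1-x_i^2)^2}-\frac1{(1-x_i)^2}-\frac1{(1+x_i)^2}<0.$$
Thus $\det(S^2+\operatorname{diag}(a_j))$ is negative when $a_i>0$ is small and the other $a_j$ are large. It is positive when all $a_j$ are large, so it vanishes at some positive $(a_j)$. This gives $\delta_s^{\rm sc}<1$, and Lemma 3.4 gives $\delta_s>0$. ∎

The lower bound for $\delta_s$ in Theorem 3.1(2) is proved in Appendix B. The remaining assertions are proved in section 4. Before turning to them, we note that affine dependence on time is harmless for every $s$.

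**Proposition 3.5.** *If $F_j=\frac{1-x_j}2F_-+\frac{1+x_j}2F_+$ with symmetric $F_\pm\ge0$, then $\mathcal A_h$ is invertible.*

*Proof.* Let $(S^2\otimes I+\operatorname{diag}(F_j))U=0$ and $V=(S\otimes I)U$. Multiply equation $j$ by $(1+\rho_j^2)V_j^T$ and sum. Since $(1+\rho_j^2)F_j=F_-+\rho_j^2F_+$, we obtain
$$V^T\big((S+\rho^2S)\otimes I\big)V+U^T(S\otimes F_-)U+U^T(\rho^2S\otimes F_+)U=0.$$
By (2.2), $\rho^2S=\rho B\rho$ has nonnegative symmetric part. The left side is therefore at least $|V|^2$, and $U=0$. ∎

## 4. Singular stage equations

The examples rest on the following description of $T$, proved in Appendix A.

**Lemma 4.1.**

1. *Fix $0<\mu\le\frac12$, $0<a<1$, and $\eta>0$, and let $\omega=\mu\nu$. For large $s$ and $-a\le x_i\le x_j\le a$,*
$$|T_{ij}|\le\frac C{1+j-i},\qquad T_{ji}=T_{ij}+\omega\sqrt{w_iw_j}\,\big(\sin\omega(x_j-x_i)+O(s^{-1/2})\big).$$
*If also $x_j-x_i\ge\eta$, then $\rho_i\rho_jT_{ij}\ge c/s$. The constants depend on $\mu,a,\eta$.*
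2. *Let $\omega=\nu(1-s^{-2/3})^{-1/2}$. There is $\epsilon_0>0$ such that, for large $s$, we have $\rho_i\rho_jT_{ij}\ge1$ whenever $|x_i|,|x_j|\le\epsilon_0s^{-1/3}$.*

We also use the classical estimates [20, Chs. 8 and 15], [5], uniform in $j$,
$$x_j=-\cos\theta_j+O(s^{-2}),\qquad w_j=\frac\pi\nu\sin\theta_j+O(s^{-2}),\qquad \theta_j=\frac{(j-1/4)\pi}{\nu}.\tag{4.1}$$

### 4.1. The sharp constant

Fix $0<\epsilon<\frac12$. Choose $a<1$ and $\vartheta\in C^\infty[-1,1]$ such that
$$0\le\vartheta'\le(1-x^2)^{-1/2},\qquad \vartheta=0\text{ on }[-1,-a],\qquad \vartheta=(1-\epsilon)\pi\text{ on }[a,1].$$
By compactness there are $a'\in(a,1)$, finitely many constants $\mu_m>0$, and real functions $\chi_m\in C^\infty[-1,1]$ supported in $[-a',1]$, with $\sum_{m\ge1}\chi_m^2=1$ on $[-a,1]$ and
$$\mu_m\sqrt{1-x^2}\le1-\epsilon/2,\qquad (1-\epsilon)\vartheta'\le\mu_m\qquad\text{on }\operatorname{supp}\chi_m.$$
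These choices do not depend on $s$. Let $\sigma=(\log s)/((1-\epsilon)\pi)$, so that $e^{\sigma\vartheta}$ rises from $1$ to $s$. Set
$$\omega_m=\mu_m\nu,\qquad u_m=\chi_me^{\sigma\vartheta+\mathrm i\omega_mx},\qquad g_m=u_m+\omega_m^{-2}u_m''.$$
Differentiation gives
$$|g_m|\le\frac{2\sigma}{(1-\epsilon)\nu}|u_m|+\frac Cse^{\sigma\vartheta}.\tag{4.2}$$

Consider the Fourier coefficient of $u_m(\cos\theta)$ with index $|k|\ge s$. For large $s$, its phase has derivative at least $\epsilon|k|/4$ in modulus on the support. Repeated integration by parts bounds the coefficient by $C_N\,s\,\sigma^N|k|^{-N}$ for every $N$. The Chebyshev truncation of degree $s$ therefore approximates $u_m$ in $C^2[-1,1]$ to within any power of $1/s$.

An equally small affine correction makes this polynomial and its derivative vanish at $-1$, and then $Z^2$ differentiates it exactly. Since $\|T(\omega_m)\|\le Cs^3$, the vectors $f_j^m=\sqrt{w_j}\,g_m(x_j)$ satisfy
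$$(T(\omega_m)f^m)_j=\sqrt{w_j}\,\big(u_m(x_j)+O(s^{-1})\big).\tag{4.3}$$

We add one more pair to supply the feedback. Let $\omega_0=\nu/2$. Put $f_j^0=\sqrt{w_j}\operatorname{sgn}\rho_j$ for $x_j\in[a,a']$, and $f_j^0=0$ elsewhere. Lemma 4.1(1) gives
$$|(T(\omega_0)f^0)_j|\ge c\sqrt{w_j}\qquad\text{for }x_j\in[-a',-a].\tag{4.4}$$

We claim that for every $j$,
$$\sum_{m\ge0}|f_j^m|^2\le\delta^2\sum_{m\ge0}|(T(\omega_m)f^m)_j|^2,\qquad \delta=(1+o(1))\frac{2\sigma}{(1-\epsilon)\nu}.$$
For $x_j\ge-a$ this follows from (4.2), (4.3), and $|f_j^0|\le\sqrt{w_j}\,e^{\sigma\vartheta(x_j)}/s$. On $[-a',-a]$ the left side is $O(w_j/s^2)$, and (4.4) applies. For $x_j<-a'$ the left side vanishes.

Multiply by $D_{jj}^2$ and sum over $j$. This shows that $\sup_\omega\|DT(\omega)D^{-1}\|\ge1/\delta$ for every $D$. By Lemma 3.4,
$$\delta_s\le(1+o(1))\frac{2\log s}{\pi(1-\epsilon)^2s}.$$
Since $\epsilon$ is arbitrary, the upper bound in Theorem 3.1(2) follows. ∎

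### 4.2. Scalar multiples of one operator

Let $\omega=\mu\nu$ for a small fixed $\mu$, and put $\sigma=2\log s$ and $\omega'=\omega-\sigma$. Fix a nonzero, even, $2\pi$-periodic Lipschitz function $0\le\Psi\le1$, supported in $[-\pi/8,\pi/8]$ modulo $2\pi$. Define
$$f_j=\sqrt{w_j}\,e^{\sigma x_j}\Psi(\omega'x_j)\quad\text{if }|x_j|\le\tfrac12\text{ and }\rho_j>0,\qquad f_j=0\quad\text{otherwise}.$$
We show that
$$(Tf)_i\ge\frac{cs}{\log s}\,f_i\qquad\text{whenever }f_i>0.\tag{4.5}$$

Write $T=T^-+R$, where $R$ is symmetric and agrees with $T$ on and above the diagonal. The entries of the strictly lower triangular matrix $T^-$ are given by Lemma 4.1(1). By (4.1), $x_{j+2}-x_j=2w_j+O(s^{-2})$. Comparing a Riemann sum with its integral gives, for large $s$,
$$\frac{(T^-f)_i}{\sqrt{w_i}}=\frac\omega2\int_{-1/2}^{x_i}\sin\omega(x_i-t)\,e^{\sigma t}\Psi(\omega't)\,dt+O\Big(\frac{\mu\omega}\sigma e^{\sigma x_i}\Big),$$
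with a constant independent of $\mu$.

Let $\hat\Psi>0$ be the mean of $e^{-\mathrm i\theta}\Psi(\theta)$. Replace $e^{-\mathrm i\omega't}\Psi(\omega't)$ by this mean and integrate the remainder by parts. For $x_i\ge-\frac14$, the integral equals
$$\frac{e^{\sigma x_i}}{\sigma}\Big(\frac{\hat\Psi}{\sqrt2}\sin\big(\omega'x_i+\tfrac\pi4\big)+o(1)\Big).$$
The sine is at least $\sin(\pi/8)$ when $f_i>0$. Once $\mu$ is fixed small enough, we have $(T^-f)_i\ge c(s/\sigma)\sqrt{w_i}\,e^{\sigma x_i}$ at these nodes.

In $(Rf)_i$, the terms with $|x_j-x_i|\ge\frac14$ are nonnegative. The others have total modulus at most $Cs^{1/2}(\log s)\sqrt{w_i}\,e^{\sigma x_i}$. This proves (4.5) for $x_i\ge-\frac14$.

If $x_i<-\frac14$, the terms of $(Rf)_i$ with $x_j\ge\frac14$ contribute at least
$$c\sqrt{w_i}\,e^{\sigma/2}/\sigma\ge c\,(s^{3/2}/\sigma)\sqrt{w_i}\,e^{\sigma x_i}.$$
This dominates the nearby terms and also $|(T^-f)_i|\le Cs\sqrt{w_i}\,e^{\sigma x_i}$. So (4.5) holds in all cases.

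Set $U=Tf$. Let $a_i=1-f_i/U_i$ where $f_i>0$, and $a_i=1$ elsewhere. Then
$$(B^2+\omega^2\operatorname{diag}(a_i))U=0,\qquad 1-C(\log s)/s\le a_i\le1.$$
This proves Theorem 3.1(3). ∎

### 4.3. Slowly varying coefficients

Take $\omega$ and $\epsilon_0$ from Lemma 4.1(2). Fix a smooth function $0\le\chi\le1$ that is supported in $(-1,1)$ and equals one on $[-\frac12,\frac12]$. Put $\chi_j=\chi(s^{1/3}x_j/\epsilon_0)$.

On the indices with $\chi_j>0$, the matrix $(\chi_i\operatorname{sgn}(\rho_i\rho_j)T_{ij})$ is positive. It has a principal submatrix of order at least $cs^{2/3}$ with entries at least $\frac12$. Its Perron root $\varrho$ is therefore at least $cs^{2/3}$.

Hence $\operatorname{diag}(\chi_j)Tf=\varrho f$ for some $f\ne0$, and $U=Tf$ satisfies
$$\big(B^2+\omega^2\operatorname{diag}(1-\chi_j/\varrho)\big)U=0.$$
The function $a(t)=1-\varrho^{-1}\chi\big(s^{1/3}(2t/h_t-1)/\epsilon_0\big)$ has the properties stated in Theorem 3.3. ∎

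## 5. Conclusions

The parabolic and hyperbolic stage equations, which have a common theory when the operator is fixed, behave differently when it varies between stages. For Gauss–Legendre IRKN methods with three or more stages, positivity of the coefficients does not guarantee solvability. The tolerance for symmetric stiffness matrices is asymptotic to $(2/\pi)(\log s)/s$. Within that tolerance, the block preconditioners of [1] remain order optimal for each fixed $s$.

Two questions remain open. For the scalar tolerance, and for scalar coefficients $\alpha$ and $\beta$, we have found the order $(\log s)/s$ but not the leading constant. For Lipschitz modulations, Theorems 3.1 and 3.3 place the largest safe value of $h_t\sup|a'/a|$ between $c(\log s)/s$ and $Cs^{-1/3}$, and we have not closed this gap.

## Appendix A. The resolvent of the Gauss matrix

Throughout the appendices, $s$ is large and $\operatorname{Re}\lambda\ge0$, $\lambda\neq0$. We write
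$$\Lambda=\nu+|\lambda|,\qquad G(\lambda)=(B+\lambda)^{-1},\qquad q=(S+\lambda)^{-1}\mathbf 1,\qquad p=\rho q,\qquad j^*=s+1-j.$$
Real and imaginary parts of matrices are taken entrywise. In particular, $T(\omega)=-\omega\operatorname{Im}G(\mathrm i\omega)$.

### A.1. Two identities

With $X=\operatorname{diag}(x_j)$, we have
$$XS-SX=\mathbf 1\mathbf 1^T-I,$$
the rank-one relation of Calogero–Moser matrices [15]. Reversing the order of the indices transposes $S$. The resolvent $\tilde G=(S+\lambda)^{-1}$ therefore satisfies
$$\partial_\lambda\tilde G_{ij}+(x_i-x_j)\tilde G_{ij}=-q_iq_{j^*}.$$
Integrating along a horizontal ray gives
$$G_{ij}(\lambda)=\frac{\rho_i}{\rho_j}\int_0^\infty e^{-r(x_j-x_i)}(q_iq_{j^*})(\lambda+r)\,dr,\qquad i\le j.\tag{A.1}$$
The integrand, including the prefactor, has modulus $e^{-r(x_j-x_i)}|p_i||p_{j^*}|$.

For $\lambda=\mathrm i\omega$, let $Y$ be the polynomial of degree at most $s$ with $Y(-1)=1$ and $Y'+\lambda Y=0$ at the nodes. Put $y_j=\sqrt{w_j}\,Y(x_j)$. Then $y=GBb$, and (2.2) gives
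$$G+G^*=yy^*,\qquad T-T^T=-\omega\operatorname{Im}(yy^*).\tag{A.2}$$
The polynomial $\overline{Y(-x)}$ satisfies the same collocation equations. Hence
$$\overline{Y(-x)}=\overline{Y(1)}\,Y(x),\qquad |Y(1)|=1.\tag{A.3}$$

### A.2. Bessel function estimates

Let $K_\nu$ be the modified Bessel function, and set
$$\xi=K_{\nu-1}(\lambda)/K_\nu(\lambda),\qquad \varphi=-\lambda K_\nu'/K_\nu=\nu+\lambda\xi.$$
We use the classical formulas
$$k(\lambda):=\int_1^\infty e^{-\lambda t}L(t)\,dt=\sqrt{2/(\pi\lambda)}\,K_\nu(\lambda),\qquad \det(B+\lambda)=\lambda^{s+1}e^\lambda k(\lambda).$$
The integral is taken for $\operatorname{Re}\lambda>0$ and extended by continuity. The determinant is the denominator of the Gauss stability function. It follows that $\operatorname{tr}G=1-\xi$.

The recurrence $K_{\nu+1}=K_{\nu-1}+(2\nu/\lambda)K_\nu$, started from $K_{-1/2}=K_{1/2}$, gives $\operatorname{Re}\xi\ge0$. By [21, §§13.73–13.74], $|H_\nu^{(1)}(\omega)|^2$ increases with $\nu$, and it is at most $2/(\pi\sqrt{\omega^2-\nu^2})$ for $\omega>\nu$. The first fact and the maximum principle give $|\xi|\le1$, so $|\varphi|\le\Lambda$. The second fact and the Wronskian give
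$$\operatorname{Re}\xi(\mathrm i\omega)=\frac1{\omega^2|k(\mathrm i\omega)|^2}=\frac2{\pi\omega|H_\nu^{(1)}(\omega)|^2}\ge x_0,\qquad x_0:=(1-\nu^2/\omega^2)_+^{1/2}.$$

Since $\operatorname{tr}(\tilde G(XS-SX))=0$, we have $\sum_jq_j=\operatorname{tr}G$. Pairing $(S+\lambda)q=\mathbf 1$ with $q$ yields $\sum_j|q_j|^2/(1-x_j^2)\le1$. Together with the trace of (A.2), this proves
$$|p|\le2,\qquad |y|^2\le2(1-x_0).\tag{A.4}$$

Let $\zeta=\sqrt{1+\nu^2/\lambda^2}$ be the principal root, extended by continuity to the imaginary axis, and let $\kappa=\lambda\zeta$.

**Lemma A.1.** *If $\operatorname{Re}\zeta\ge d>0$ on the ray $\lambda+[0,\infty)$, then $|\varphi-\kappa|\le d^{-2}$. For $|\lambda|>\nu$ this hypothesis holds with $d^2=1-\nu^2/|\lambda|^2$. If $|\lambda|\le\frac34\nu$, then $|\varphi-\kappa|\le C\sqrt s$.*

*Proof.* Bessel's equation gives $\lambda\varphi'=\varphi^2-\kappa^2$. Hence
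$$(\varphi-\kappa)'=(\varphi/\lambda+\zeta)(\varphi-\kappa)-1/\zeta.$$
Here $\operatorname{Re}(\varphi/\lambda)\ge\nu\operatorname{Re}(1/\lambda)\ge0$ and $|\varphi-\kappa|\le2\Lambda$. Integrating from infinity along the ray proves the first assertion. The second follows from $\operatorname{Re}\sqrt z\ge\sqrt{\operatorname{Re}z}$.

For the third, integrate over $\lambda+r$ with $0\le r\le\nu^{2/3}$. On this segment $|\zeta|\ge c$ and $\operatorname{Re}(\varphi/\lambda+\zeta)\ge r/\nu$. We obtain
$$|\varphi-\kappa|\le C\nu e^{-\nu^{1/3}/2}+C\int_0^\infty e^{-r^2/(2\nu)}\,dr\le C\sqrt s.\qquad∎$$

### A.3. Approximations to $q$ and $Y$

Define
$$\mathcal J[g](x)=\int_{-1}^xe^{-\lambda(x-t)}g(t)L(t)\,dt,\qquad \mathcal E=\min\big(s^{-5/6},\sqrt s/\Lambda\big).$$

**Lemma A.2.** *For $-1\le x\le1$ and $g\in C^1[-1,x]$,*
$$|\mathcal J[g](x)|\le C\mathcal E\Big(|g(x)|+\int_{-1}^x|g'|\Big).$$

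*Proof.* By integration by parts, it suffices to take $g=1$. We use two standard estimates [20, §§7.32 and 8.21], valid for $0<\theta<\pi$:
$$|L'(\cos\theta)|\le C\sqrt s\,(\sin\theta)^{-3/2},$$
$$L(\cos\theta)=c_s\frac{\cos(\nu\theta-\pi/4)}{\sqrt{\sin\theta}}+O\big((s\sin\theta)^{-3/2}\big),\qquad c_s=O(s^{-1/2}).$$
The first gives $\int_{-1}^1|L'|\le C\sqrt s$, and therefore $|\mathcal J[1]|\le C\sqrt s/|\lambda|$.

The second reduces $\mathcal J[1]$, up to $O(s^{-3/2})$, to $c_s$ times integrals with phases $(\operatorname{Im}\lambda)\cos\theta\pm\nu\theta$. Their amplitudes have bounded size and variation. If $|\operatorname{Im}\lambda|\le\nu/2$, the first derivative of each phase is piecewise monotone and at least $\nu/2$ in modulus. Otherwise, on each of a bounded number of intervals, the second or third derivative is at least $\nu/4$ in modulus. Van der Corput's lemma bounds the integrals by $Cs^{-1/3}$. Combining the two bounds proves the lemma. ∎

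Let $u$ have degree at most $s$, with $u(-1)=0$ and $u(x_j)=\gamma_jq_j$. Then $u'+\lambda u-(1+x)L'$ is a constant multiple of $L$. The polynomial $u_1=u-(1+x)L$ has the same nodal values as $u$, and it satisfies
$$u_1'+\lambda u_1=-(\phi_0+\lambda x)L$$
for some constant $\phi_0$. Integrating $(e^{\lambda x}u_1)'$ over $(-\infty,-1)$ gives $\phi_0=-\lambda k'/k=\varphi+\frac12$. The same argument applies to $Y$. We obtain
$$\gamma_jq_j=-\mathcal J[\varphi+\tfrac12+\lambda t](x_j),\tag{A.5}$$
$$Y(x)=e^{-\mathrm i\omega(1+x)}+c_Y\mathcal J[1](x),\qquad |c_Y|^2=\omega^2\operatorname{Re}\xi(\mathrm i\omega)\le\omega^2.\tag{A.6}$$

Put $Q(t)=\nu^2+\lambda^2(1-t^2)=\kappa^2-\lambda^2t^2$.

**Lemma A.3.** *Let $0<d\le1$.*

*(a) If $|Q|\ge d^2\Lambda^2$ on $[-1,x_j]$, then*
$$\gamma_jq_j=\gamma_j(1-x_j)\frac{\varphi+\frac12+\lambda x_j}{Q(x_j)}+O(d^{-8}\mathcal E).$$
*If also $\lambda=\mathrm i\omega$, then $Y(x_j)=e^{-\mathrm i\omega(1+x_j)}+O(d^{-8}s^{-1/2})$.*

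*(b) If $d\ge1/s$, $|\lambda|>\nu$, and $\operatorname{dist}(\zeta,[-1,x_j])\ge d$, then*
$$\gamma_jq_j=\frac{\gamma_j(1-x_j)}{\kappa-\lambda x_j}+O\big((d^{-2}+|\varphi-\kappa|)\mathcal E\big).$$

*(c) If $d\ge1/s$, then $\big(\sum_{x_j\le-d}|p_j|^2\big)^{1/2}\le Cd^{-8}\sqrt s/\Lambda$.*

*Proof.* For smooth $v$, apply $\partial_t+\lambda$ to $(1-t^2)\big(vL'-(v'+\lambda v)L\big)$ and use Legendre's equation. The result is $-(Qv+\mathcal Rv)L$, where
$$\mathcal Rv=2\lambda\big((1-t^2)v'-tv\big)+\big((1-t^2)v'\big)'-v/4.$$
Consequently,
$$-\mathcal J[Qv](x_j)=\gamma_j(1-x_j)v(x_j)+\mathcal J[\mathcal Rv](x_j).\tag{A.7}$$
Note also that $|\gamma_j|(1-x_j)\le C\sqrt s$.

For (a), take $v=g/Q$, where $g$ is affine with coefficients bounded by $\Gamma$. Then $v$ and its first three derivatives are $O(\Gamma\Lambda^{-2}d^{-8})$. Apply (A.7) and Lemma A.2 to (A.5), where $\Gamma=O(\Lambda)$, and to (A.6), where $\Gamma=1$.

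For (b), take $v=1/(\lambda(\zeta-t))$, so that $Qv=\kappa+\lambda t$. We have $\int_{-1}^{x_j}|\zeta-t|^{-m}dt\le Cd^{1-m}$ for $2\le m\le4$. Thus $\mathcal Rv$ has size and variation $O(d^{-2}+|\lambda|^{-1}d^{-3})=O(d^{-2})$. The remaining source in (A.5) is the constant $\varphi-\kappa+\frac12$, to which Lemma A.2 applies.

For (c), let $x_j\le-d$. If $1-\nu^2/|\lambda|^2\ge d^2/4$, use (b), Lemma A.1, and $\operatorname{Re}\zeta\ge0$. Otherwise $\Lambda\le3\nu$ and $|Q|\ge\frac34d^2\nu^2$ on $[-1,-d]$, so (a) applies with $d/4$. In both cases $|\gamma_jq_j|\le Cd^{-8}\sqrt s/\Lambda$. Finally, $|p_j|^2=w_j|\gamma_jq_j|^2/2$ and $\sum_jw_j=2$. ∎

### A.4. Proof of Lemma 4.1

On compact subintervals of $(-1,1)$ we have $|\rho_j|\asymp1$, $w_j\asymp1/s$, and $|\gamma_j|\asymp\sqrt s$. Write $\lambda=\mathrm i\omega+r$.

*Part 1.* If $|\lambda|\le2\nu$, then $\operatorname{Re}Q\ge\frac34\nu^2$ on $[-1,1]$, and Lemma A.3(a) applies. If $|\lambda|>2\nu$, then $\operatorname{Re}\lambda^2\ge0$, so $\operatorname{Re}\zeta\ge1$, and Lemmas A.1 and A.3(b) apply. In both cases $|q_j|\le C/(s+r)$ for $|x_j|\le a$. Inserting this in (A.1) gives $|T_{ij}|\le C/(1+j-i)$. The formula for $T_{ji}$ follows from (A.2) and Lemma A.3(a).

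For $r\le\sqrt s$, Lemmas A.1 and A.3(a) give
$$q_j=\frac{1-x_j}{\kappa_0-\mathrm i\omega x_j}+O(s^{-4/3}),\qquad \kappa_0=\sqrt{\nu^2-\omega^2}.$$
If $x_j-x_i\ge\eta$, larger values of $r$ contribute $O(e^{-\eta\sqrt s})$ to (A.1). Taking imaginary parts, we find
$$\frac{\rho_j}{\rho_i}T_{ij}=\frac{\omega^2\kappa_0(1-x_i)(1+x_j)}{(\kappa_0^2+\omega^2x_i^2)(\kappa_0^2+\omega^2x_j^2)}+O(s^{-4/3})\ge\frac cs.$$

*Part 2.* Here $\omega-\nu\asymp s^{1/3}$. Put $d_r=\min\big(1,((s^{1/3}+r)/s)^{1/2}\big)$. We have $\operatorname{Re}\zeta^2\ge0$ and
$$|\zeta|^2=|\lambda-\mathrm i\nu|\,|\lambda+\mathrm i\nu|/|\lambda|^2\asymp d_r^2.$$
Thus $\operatorname{Re}\zeta\asymp d_r$. Since $d_r$ is nondecreasing, Lemma A.1 gives $|\varphi-\kappa|\le Cd_r^{-2}$.

Let $|x_j|\le\epsilon s^{-1/3}$ with $\epsilon$ small. Lemma A.3(b) gives, with constants independent of $\epsilon$,
$$q_j=\kappa^{-1}\big(1+O(s^{-1/3}/d_r)\big)\quad(r\le s),\qquad q_j=O(1/r)\quad(r\ge s).$$
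The error terms and the range $r\ge s$ contribute $O(1/s)$ to (A.1), because $\int_0^ss^{-7/3}d_r^{-3}\,dr\le C/s$. Now use
$$\kappa^{-2}=\frac1{2\mathrm i\nu}\Big(\frac1{\lambda-\mathrm i\nu}-\frac1{\lambda+\mathrm i\nu}\Big).$$
For $i\le j$ in this window and $s$ large in terms of $\epsilon$, we obtain
$$\frac{\rho_j}{\rho_i}T_{ij}=\frac\omega{2\nu}\int_0^s\frac{re^{-r(x_j-x_i)}}{r^2+(\omega-\nu)^2}\,dr+O(1)\ge c\log\frac1\epsilon-C.$$
The inequality follows by keeping only $s^{1/3}\le r\le s^{1/3}/\epsilon$.

At $r=0$ we have $|\varphi|\le Cs^{2/3}$, so $|c_Y|^2\le\omega|\varphi|\le Cs^{5/3}$. By (A.6) and Lemma A.2, $|Y|\le C$. Hence (A.2) gives $T_{ji}=T_{ij}+O(1)$. Since $|\rho_j|=1+o(1)$ in the window, a sufficiently small $\epsilon=\epsilon_0$ completes the proof. ∎

## Appendix B. Proof of the lower bound in Theorem 3.1(2)

Fix $0<\epsilon<1$. Divide the indices into $n=\lceil\log^3s\rceil$ consecutive blocks $I_1,\dots,I_n$, each of size $\ell+O(1)$ with $\ell=s/n$. Subscripts $a,b$ now denote blocks. Let $D$ equal $e^{-\eta a}$ on $I_a$, where
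$$\eta=(1-\epsilon)(\log s)/n.$$
The $(a,b)$ block of $DTD^{-1}$ is $e^{\eta(b-a)}T_{ab}$. All estimates below are uniform in $\omega>0$.

**Step 1. The homogeneous solution.** We claim that
$$\omega|y_a|^2\le(\pi+o(1))\ell,\qquad \omega|y_a^Ty_a|=o(\ell).\tag{B.1}$$
By (A.4), $\omega|y|^2\le2\min(\omega,\nu^2/\omega)$. This proves (B.1) unless $s\log^{-4}s\le\omega\le s\log^4s$, so assume that $\omega$ is in this range.

Put $d=\log^{-8}s$ and $\mathcal O=\{j:|x_j|\ge x_0+d\}$. For $t\le-x_0-d$ we have $Q(t)\ge d^2\Lambda^2/4$. By Lemma A.3(a) and (A.3), on each of the two intervals of $\mathcal O$,
$$Y(x_j)=z\,e^{-\mathrm i\omega x_j}+O(s^{-1/3}),$$
where $z$ is a unimodular constant depending on the interval.

By (4.1), $\sum_{\mathcal O}w_j\ge2(1-x_0)-Cd$. Comparing with (A.4) gives
$$\omega\sum_{j\notin\mathcal O}|y_j|^2\le C\omega d=o(\ell).$$
On $\mathcal O$ we have $\omega\sqrt{1-x_j^2}\le\nu$, so $\omega w_j\le\pi+o(1)$. This proves the first part of (B.1).

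For the second part, (4.1) and summation by parts reduce the claim to
$$\sum_{j\in J}e^{2\mathrm i\omega\cos\theta_j}=O(s^{3/4})$$
for every interval $J$ of indices. Discard the $O(s^{3/4})$ terms with $|\cos\theta_j|\le s^{-1/4}$. On each remaining interval, the phase has first derivative $O(\omega/s)$ in $j$, and second derivative of fixed sign and modulus at least $\varrho=c\omega s^{-9/4}$. Van der Corput's estimate for sums [22, §V.4] gives the bound $C(1+\omega/s)(1+\varrho^{-1/2})=s^{5/8+o(1)}$. This proves (B.1).

The real matrix $N_a=[\operatorname{Re}y_a,\ \operatorname{Im}y_a]$ satisfies $\|N_a\|^2=\frac12(|y_a|^2+|y_a^Ty_a|)$. Also $\|\operatorname{Im}(y_ay_b^*)\|\le\|N_a\|\,\|N_b\|$. Therefore
$$\omega\|\operatorname{Im}(y_ay_b^*)\|\le\big(\tfrac\pi2+o(1)\big)\ell.\tag{B.2}$$

**Step 2. Blocks above the diagonal.** Let $b\ge a+2$. By (4.1), the nodes of $I_a$ and $I_b$ are separated by at least $2d$, where now $d=c/n^2$. At least one of the following holds: all nodes of $I_a$ are at most $-d$, or all nodes of $I_b$ are at least $d$. From (A.1),
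$$\|T_{ab}\|\le\omega\int_0^\infty e^{-2dr}\,|p_{I_a}(\mathrm i\omega+r)|\,|p_{I_b^*}(\mathrm i\omega+r)|\,dr.$$

If both conditions hold, Lemma A.3(c) bounds both factors. Then $\|T_{ab}\|\le s^{o(1)}$, while $e^{\eta(b-a)}\le s^{1-\epsilon}$.

If only one holds, bound the other factor by (A.4). Then $\|T_{ab}\|\le s^{1/2+o(1)}$. In this case $b-a\le n/2+O(1)$, so $e^{\eta(b-a)}\le Cs^{(1-\epsilon)/2}$.

In both cases,
$$e^{\eta(b-a)}\|T_{ab}\|\le s^{1-\epsilon/2+o(1)}.\tag{B.3}$$

**Step 3. Blocks near the diagonal.** We recover the resolvent from its Hermitian part, in the manner of Kato's theory of smooth operators [10]. Let $f$ be a complex unit vector supported on two adjacent blocks, and put
$$\Phi(\lambda)=f^*(\lambda G(\lambda)-I)f=-f^*BG(\lambda)f.$$
This function is bounded and analytic in the right half-plane. By (A.2), (B.1), and complex conjugation,
$$|\operatorname{Im}\Phi(\mathrm i\omega)|=\tfrac12|\omega|\,|y^*f|^2\le C\ell\qquad\text{for all real }\omega.$$
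The maximum principle and the gradient estimate for harmonic functions give $|\Phi'(\lambda)|\le C\ell/\operatorname{Re}\lambda$.

The norms of $B$ and $G$ are bounded by powers of $s$, and $\|G(\lambda)\|\le1/\operatorname{Re}\lambda$. So for a fixed large $C_1$, we have $|\Phi'|\le s^{C_1}$ everywhere and $|\Phi|\le1$ when $\operatorname{Re}\lambda\ge s^{C_1}$. Integrate $\Phi'$ horizontally, using the crude bound when $\operatorname{Re}\lambda\le s^{-C_1}$. This gives $|\Phi(\mathrm i\omega)|\le C\ell\log s$. The norm of a matrix is at most twice its numerical radius, so
$$\|T_{ab}\|\le C\ell\log s=O(s/\log^2s),\qquad |a-b|\le1.\tag{B.4}$$

**Step 4. Summation.** For $a\ge b+2$, (A.2) gives $T_{ab}=T_{ba}^T-\omega\operatorname{Im}(y_ay_b^*)$. The contributions of all terms covered by (B.3) and (B.4), including these transposed blocks, total $o(s/\log s)$. Bounding row and column sums of block norms and using (B.2), we obtain
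$$\|DT(\omega)D^{-1}\|\le\big(\tfrac\pi2+o(1)\big)\ell\sum_{m\ge1}e^{-\eta m}+o\Big(\frac s{\log s}\Big)
\le\Big(\frac{\pi}{2(1-\epsilon)}+o(1)\Big)\frac s{\log s}.$$
Since $\epsilon$ is arbitrary, Lemma 3.4 gives $\delta_s\ge(2/\pi-o(1))(\log s)/s$. Together with section 4.1, this proves Theorem 3.1(2). ∎
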